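# When Equal-Probability Sampling Preserves Privacy: Tight Bounds on the Sampling Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A public-use sample consists of real records, each included with the same probability $p$. Chaudhuri and Mishra studied when sampling rows independently is $\epsilon$-private with probability $1-\delta$. They obtained $p$ of order $\epsilon$ if each of the $k$ values in the table occurs $\Omega(\log(k/\delta)/\epsilon)$ times, and $p$ of order $\epsilon\delta/(t\log(k/\delta))$ if $t$ values occur less often. We improve both bounds by giving up independence, while still releasing unaltered rows, each with probability exactly $p$. In the first case, $O(1/\epsilon+\log(k/\delta))$ occurrences suffice. In the second, the limit imposed by rare values becomes $\delta/h$, where $h\le t$ is the sum of their reciprocal counts. For small $\delta$ and up to constants, the first bound is optimal among all equal-probability designs. The second is optimal on every table, among designs in which the sample counts of different values are not positively correlated. We also determine the safe frequency of independent sampling on every table within a constant factor, and show that no design that ignores the values matches our first bound.

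## 1 Introduction

Analysts like to receive private data as an equal-probability sample. Every record in it is genuine, and any total over the population is estimated without bias by dividing the sample total by $p$. The organization that holds the data must decide how large $p$ can safely be.

Chaudhuri and Mishra [5] gave a sufficient condition for the procedure that flips an independent coin for each row. But the two properties above do not require independent coins. We ask how large $p$ can be for the best procedure that has them.

### 1.1 Motivating Examples

Suppose an agency wants to publish a 1% sample of a table with $k=10^6$ distinct values, with $\epsilon=0.1$ and $\delta=10^{-9}$. The main theorem of [5] allows this if every value occurs about 1760 times. Our design needs 63 occurrences. A sharper analysis of independent sampling cannot achieve this: if every value occurs 63 times, it fails with probability above 0.99 (see (8)).

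Next consider the table used in [5, Observation 6] to show that their bound is nearly tight. It has $t$ values with $1/\epsilon$ rows each, one unique value, and one abundant value. Independent sampling is limited to frequency $O(\epsilon\delta/t)$. For small $\delta$ our design reaches $\delta/(16(1+\epsilon t))$, which is larger by a factor of order $1/\epsilon^2$ once $t\ge 1/\epsilon$.

### 1.2 The Model

The sanitizer fixes and publishes a randomized rule, called a *design*, for choosing a subset of the rows. The rule may look at the values, but on every table it must choose every row with probability exactly $p$. The values in the chosen rows are released in random order.

### 1.3 Privacy

We keep the definition of [5]. A sample is *safe* if changing any one row from one value to another changes the likelihood of the sample by a factor of at most $1+\epsilon$. A design is $(1,\epsilon,\delta)$-private on a table if its sample is safe with probability at least $1-\delta$. Changing $c$ rows at once gives $(c,\epsilon,\delta)$-privacy.

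As in [5], the guarantee holds for tables whose counts satisfy a condition. It is not differential privacy with the same $\delta$ on all tables. That is impossible for $p>\delta$, since a unique value is published with probability $p$.

### 1.4 Discussion

Suppose a value occupies $j$ rows and appears $s$ times in the sample. Under independent sampling the relevant likelihood ratio is $1/(1-s/j)$, so a breach occurs once about an $\epsilon$ fraction of these rows is drawn. We choose the distribution of $s$ so that a breach requires $s\ge j-1$.

For large $j$, we let $s$ have Laplace tails around $pj$. Reaching $j-1$ then has probability $e^{-\Omega(\epsilon j/p)}$. This is $e^{-\Omega(j)}$ even when $p$ is of order $\epsilon$.

For $j$ well below $1/\epsilon$, one more row changes the mean $pj$ by more than a factor $1+\epsilon$, so some outcomes must reveal the change. We make these outcomes as unlikely as possible. Imagine releasing $s$ copies with probability $p/s$, for each $s=1,\dots,j$. The mean is $pj$, and the probabilities of $1,\dots,j-1$ are the same as for a value with $j-1$ rows. The one revealing outcome has probability $p/j$, whereas independent sampling fails with probability about $pj$. Our design joins these two behaviors while keeping the mean exact and $s\le j$.

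### 1.5 Contributions

**Privacy.** We call a value rare if its count is below a threshold of order $1/\epsilon$, which does not depend on $k$ or $\delta$. Let $h$ be the sum of the reciprocal counts of the rare values, and let $m$ be the smallest count among the other values. Theorem 3 gives a design that is private up to a frequency of order
$$\min\Big\{\epsilon,\ \frac{\delta}{h},\ \frac{\epsilon m}{\log(k/\delta)}\Big\}.$$

Theorems 5 and 6 show that each term is needed when $\delta$ is small. The first and third lower bounds hold for all designs, however correlated. The second holds table by table for designs without positive correlation between values, and is false without some such restriction.

Theorem 8 gives the safe frequency of independent sampling on every table, within a factor $2e^2$. It also shows that a design must look at the values to avoid the product of $1/\epsilon$ and a logarithm. Theorem 9 extends our upper bound to groups of $c$ rows.

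**Utility.** The design that attains $\delta/h$ can have variance $O(1/\epsilon)$ times that of independent sampling. We therefore give a second design, with the same privacy guarantee on tables without rare values. It estimates a count $j$ with variance at most $3\min\{j/p,1/p^2\}$. For $p$ of order $\epsilon$, the standard deviation is $O(1/\epsilon)$, as for the Laplace mechanism. On these tables, this removes the accuracy gap between sampling and noise addition noted in [5].

## 2 Related Work

We group earlier work by whether it releases records or noisy counts.

### 2.1 Input Perturbation

The closest work is [5], whose strategy of identifying good samples we follow. Shlomo and Skinner [16] examine its conditions for survey microdata. Liu, Wang and Xia [13] analyze sampled histograms when the table itself is random.

Li, Qardaji and Su [12] show that independent sampling becomes differentially private if values that are scarce in the sample are suppressed. Related results appear in [9, 3]. The binomial likelihood ratio and tail used in Theorem 8(a) are those of [5, 12]. Suppression gives up equal inclusion probabilities.

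Sampling also amplifies the privacy of a private algorithm that is run afterwards [1]. In that setting, Bun et al. [4] study stratified designs and randomly round the stratum sample sizes. Our designs are also stratified with random sample sizes, but the sample itself is published.

### 2.2 Output Perturbation

Laplace noise is due to Dwork et al. [8], and Korolova et al. [11] combine it with a threshold. Our basic distribution is such a thresholded Laplace variable, recentered to have a prescribed mean. Integer-valued releases of counts are studied in [14, 15]. A noisy count may exceed the true count, so it need not describe a sample. Bansal et al. [2] use noise that only deletes records, without equal inclusion probabilities.

Cohen et al. [6] and Desfontaines et al. [7] find the optimal probability of reporting a value under $(\epsilon,\delta)$-differential privacy. For a value with $j$ rows it is at most $\delta(e^{\epsilon j}-1)/(e^\epsilon-1)$. Inclusion probability $p$ therefore requires $j\ge\epsilon^{-1}\log(p\epsilon/\delta)$, and our threshold cannot be obtained from a mechanism that is $(\epsilon,\delta)$-differentially private on all tables.

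## 3 Preliminaries

A *table* $T$ is a nonempty finite sequence of rows, each holding an integer value. In particular, some value is always unused. We write $n_v$ for the number of rows with value $v$, and $k$ for the number of values that occur. Throughout, $0<\epsilon\le1$, $0<\delta<1/2$, $p>0$, and logarithms are natural.

### 3.1 Privacy Definition

**Definition 1.** A *design* assigns to each table a distribution on subsets of its rows. Its output is the *sample* $S=(s_v)$, where $s_v$ is the number of chosen rows with value $v$. It has *frequency* $p$ if every row of every table is chosen with probability $p$. It is *oblivious* if the distribution on subsets depends only on the number of rows.

Let $T_{\{P\to V\}}$ be $T$ with the rows in $P$ overwritten by the sequence of values $V$.

**Definition 2** ([5])**.** A sample $S$ is *$(c,\epsilon)$-safe* for $T$ if, for every set $P$ of $c$ rows and all $V,V'$,
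$$\Pr[S\mid T_{\{P\to V\}}]\le(1+\epsilon)\Pr[S\mid T_{\{P\to V'\}}].$$
A design is *$(c,\epsilon,\delta)$-private on $T$* if the sample it draws from $T$ is $(c,\epsilon)$-safe with probability at least $1-\delta$.

A safe sample protects all rows simultaneously, which is the form proved in [5]. "Safe" alone means $(1,\epsilon)$-safe. If $S$ is safe for $T$ and $T'$ differs from $T$ in one row, then
$$\Pr[S\mid T]\le(1+\epsilon)\Pr[S\mid T'].\tag{1}$$

### 3.2 Some Notation

We write $x_+=\max\{x,0\}$, and $x\approx_\gamma y$ if $e^{-\gamma}x\le y\le e^\gamma x$. For an event $F$, $\mathbb E[X;F]$ means $\mathbb E[X1_F]$.

Random rounding is $\mathrm{rd}(x)=\lfloor x+U\rfloor$, with $U$ uniform on $[0,1)$ and independent of everything else. It has mean $x$ and variance at most $1/4$. For an integer $r$, the function $(y-r)_+$ is linear between consecutive integers, so $\mathbb E(\mathrm{rd}(x)-r)_+=(x-r)_+$.

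A Laplace variable $Z$ with center $z$ and rate $a$ has density $\frac a2e^{-a|x-z|}$. Moving the center by $d$ changes the density by a factor of at most $e^{a|d|}$. Also,
$$\mathbb E(Z-x)_+=\frac{e^{-a(x-z)}}{2a}\qquad\text{for }x\ge z.\tag{2}$$

## 4 $(1,\epsilon,\delta)$-privacy

Let $\eta=\frac12\log(1+\epsilon)$ and $M=\lceil1/\eta\rceil$. Then $\epsilon/3\le\eta\le\epsilon/2$ and $3M\le12/\epsilon$. A value is *rare* if $1\le n_v<3M$, and *common* if $n_v\ge3M$. For a table $T$, put
$$h=\sum_{v\text{ rare}}\frac1{n_v},\qquad R=\sum_{v\text{ rare}}n_v,\qquad m=\min_{v\text{ common}}n_v.$$
Our main result is the following.

**Theorem 3.** *For every $p\le\eta/3$ there are two designs of frequency $p$, depending only on $\epsilon$ and $p$, such that the following holds for all $T$ and $\delta$.*

*(a) The first design is $(1,\epsilon,\delta)$-private on $T$ if*
$$p\le\min\Big\{\frac{\delta}{16h},\ \frac{\eta m}{4\log(2k/\delta)}\Big\}.$$

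*(b) The second design is $(1,\epsilon,\delta)$-private on $T$ under the same condition with $\delta/(2R)$ in place of $\delta/(16h)$. It satisfies $\mathrm{Var}(s_v)\le3\min\{pn_v,1\}$.*

*A term of the minimum is omitted if $T$ has no value of the corresponding kind. In both designs the counts $s_v$ are independent.*

In particular, the frequency $\eta/3$ is safe whenever every count is at least $\max\{3M,\frac43\log(2k/\delta)\}$. Every common value has $\eta n_v\ge3$, so common values impose no constraint when $p\le3/(4\log(2k/\delta))$.

Lemmas 1 and 2 construct the designs. Lemma 3 shows that a good sample is safe, and Lemma 4 shows that good samples are likely. We then turn to tightness.

### 4.1 The Designs

Set $a=\eta/p-1$. The construction and the estimates below use only $\eta\le\frac12\log2$ and $p\le\eta/3$, which give
$$a\ge\frac{2\eta}{3p}\ge2,\qquad M\ge3,\qquad pM<\frac12,\qquad p<\frac18.$$

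Fix an integer $b\ge1$. Let $Z$ be Laplace with center $z$ and rate $a$. Let $X=Z$ if $Z>b$, and $X=0$ otherwise. The mean of $X$ is
$$g(z)=\begin{cases}\frac12(b+1/a)\,e^{-a(b-z)},&z\le b,\\[2pt] z-\frac12(b-1/a)\,e^{-a(z-b)},&z\ge b.\end{cases}$$
We have $g'=ag$ for $z\le b$, and $g'\ge1$ for $z\ge b$ because $ab\ge1$. So $g$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$.

For $\lambda>0$, take $z=g^{-1}(\lambda)$ and let $q_{b,\lambda}$ be the distribution of $\mathrm{rd}(X)$. It has mean $\lambda$ and is supported on $\{0\}\cup\{b,b+1,\dots\}$. Call the pair $(b,\lambda)$ *low* if $\lambda\le\frac12(b+1/a)$, and *high* otherwise. Let $W$ be exponential with rate $a$.

**Lemma 1.**

*(a) For a low pair, $z\le b$. With probability $\lambda/(b+1/a)\le\frac12$, $X$ is distributed as $b+W$, and otherwise $X=0$.*

*(b) For a high pair, $b<z\le\lambda+b/2\le2\lambda$ and $q_{b,\lambda}(0)=\frac12e^{-a(z-b)}$.*

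*(c) If $\lambda<\lambda'$, then $q_{b,\lambda}(s)\approx_\gamma q_{b,\lambda'}(s)$ for all $s$, where $\gamma=(\lambda'-\lambda)\max\{a,1/\lambda\}$. For $s=0$ one may take $\gamma=(\lambda'-\lambda)a$.*

*(d) The variance of $q_{b,\lambda}$ is at most $(b+2)\min\{\lambda,b\}$.*

*Proof.* Parts (a) and (b) follow from the formula for $g$ and the Laplace density.

For (c), the derivative $a\,dz/d\lambda=a/g'(z)$ equals $1/\lambda$ at low pairs and is at most $a$ at high pairs. So the center moves by at most $\gamma/a$. Since $\mathrm{rd}(X)$ is a fixed randomized function of $Z$, the first claim follows. The derivative of $\log q_{b,\lambda}(0)$ in $\lambda$ has absolute value at most $2\le a$ at low pairs, by (a). It has absolute value at most $a$ at high pairs, by (b). This gives the second claim.

For (d), a low pair has $\lambda\le b$ and
$$\mathbb E\,\mathrm{rd}(X)^2\le\frac{\lambda}{b+1/a}\Big((b+1/a)^2+\frac1{a^2}+\frac14\Big)\le(b+1)\lambda.$$
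For a high pair, $z\le be^{z-b}$, so the variance is at most
$$\frac14+\mathbb E(X-z)^2\le\frac14+\frac2{a^2}+\frac{z^2}{2}e^{-a(z-b)}\le\frac34+\frac{b^2}2\le(b+2)\frac b2.$$
In this case $b/2\le\min\{\lambda,b\}$. □

Let $B=M$ for the first design and $B=1$ for the second. For $j\ge1$, put $J=\min\{j,B\}$ and
$$\nu_j=\frac1J\sum_{b=1}^Jq_{b,pj}.$$
A variable $Y\sim\nu_j$ has the desired mean $pj$, but it may exceed $j$. We correct this by changing only the two ends of the range:
$$\mu_j(s)=\begin{cases}\nu_j(0)-\mathbb E(Y-j)_+/j,&s=0,\\ \nu_j(s),&1\le s<j,\\ \mathbb E[Y;Y\ge j]/j,&s=j.\end{cases}$$
Let $\mu_0=\nu_0$ be the point mass at $0$.

**The design.** Independently for each value $v$, draw $s_v\sim\mu_{n_v}$ and choose a uniformly random set of $s_v$ rows with value $v$.

The next lemma shows that this is well defined and has frequency $p$.

**Lemma 2.** *We have $e^{-p}\nu_j(0)\le\mu_j(0)\le\nu_j(0)$. Moreover, $\mu_j$ is a probability distribution on $\{0,\dots,j\}$ with mean $pj$ and variance at most $(B+2)\min\{pj,B\}$.*

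*Proof.* Assume $j\ge1$. We claim that each component $b\le J$ satisfies
$$\frac{\mathbb E(X-j)_+}{j}\le\frac{2p}3\,q_{b,pj}(0).\tag{3}$$
For a low pair, $b\le j$ implies that the left side is at most $p/(ab+1)\le p/3$, while $q_{b,pj}(0)\ge\frac12$.

For a high pair, $z\le 2pj\le j$. By (2) and Lemma 1(b),
$$\frac{\mathbb E(X-j)_+}{j\,q_{b,pj}(0)}=\frac{e^{-a(j+b-2z)}}{aj}\le\frac1{aj}\le\frac{2p}{a+1}\le\frac{2p}3.$$
Here we used $2z-b\le2pj\le j$ and then $pj>\frac12(1+1/a)$.

Averaging (3) over $b$ and using $1-2p/3\ge e^{-p}$ proves the first assertion. Since $\mu_j(j)=\Pr[Y\ge j]+\mathbb E(Y-j)_+/j$, the total mass is one. Since $j\mu_j(j)=\mathbb E[Y;Y\ge j]$, the mean is unchanged and the second moment does not increase. All components of $\nu_j$ have the same mean, so Lemma 1(d) gives the variance bound. □

### 4.2 Good Samples

**Definition 4.** A sample from the first design is *good* if every value has $s_v=0$ or $s_v\le n_v-2$. A sample from the second design is *good* if, in addition, it contains no rare value.

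**Lemma 3.** *A good sample is safe.*

*Proof.* We first show that
$$\mu_j(s)\approx_\eta\mu_{j+1}(s)\tag{4}$$
holds for $s=0$ and every $j\ge0$. It also holds for $1\le s<j$, provided that $j\ge M$ or $B=M$.

Suppose $j\ge B$. Then $\nu_j$ and $\nu_{j+1}$ mix the same indices $b$ with the same weights, and Lemma 1(c) gives $\nu_j(0)\approx_{ap}\nu_{j+1}(0)$. For $1\le s<j$, either proviso implies $j\ge M$. So Lemma 1(c) applies with $\gamma=\max\{ap,1/j\}\le\eta$, which gives (4).

Suppose $j<B$. Then $p(j+1)\le pM<\frac12$, so all pairs involved are low. By Lemma 1(a), for $i\in\{j,j+1\}$ and $s\ge1$,
$$\nu_i(s)=\sum_{b=1}^{i}\frac{p}{b+1/a}\Pr[\mathrm{rd}(b+W)=s].$$
The term $b=j+1$ vanishes for $s\le j$. Hence $\mu_j(s)=\mu_{j+1}(s)$ for $1\le s<j$. The same formula shows that $0\le\nu_j(0)-\nu_{j+1}(0)\le p$. Since $\nu_{j+1}(0)\ge\frac12$ and $a\ge2$, we again have $\nu_j(0)\approx_{ap}\nu_{j+1}(0)$.

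In both cases, Lemma 2 and the identity $ap+p=\eta$ give (4) for $s=0$.

Now let $S$ be good, fix a row $i$, and let $n'_u$ be the counts after deleting that row. For every value $u$, either $s_u=0$ or $s_u<n'_u$. In the second design, $s_u>0$ also implies $n'_u\ge M$. Assigning value $v$ to row $i$ increases just one count by one, so (4) gives
$$\Pr[S\mid T_{\{i\to v\}}]\approx_\eta\prod_u\mu_{n'_u}(s_u).$$
The right side does not depend on $v$, and $e^{2\eta}=1+\epsilon$. □

For integers $1\le r\le j$, let $\tau_j(r)=\sum_{s\ge r}\mu_j(s)$.

**Lemma 4.**

*(a) $\tau_j(r)\le pj/r$.*

*(b) If $j\ge3M$ and $r-1\ge7j/9$, then $\tau_j(r)\le e^{-\eta j/(4p)}$.*

*(c) For every $j\ge1$, $\tau_j(\max\{1,j-1\})\le8p/j$.*

*Proof.* Part (a) is Markov's inequality. For the other parts, let $X_b$ be the variable $X$ that defines $q_{b,pj}$. Then
$$\tau_j(r)=\Pr[Y\ge r]+\frac{\mathbb E(Y-j)_+}{j}\le\mathbb E(Y-r+1)_+=\frac1J\sum_{b=1}^J\mathbb E(X_b-r+1)_+.\tag{5}$$
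We also use that $(X-x)_+\le(Z-x)_+$ for $x\ge0$.

For (b), Lemma 1 shows that every center satisfies $z\le\max\{b,2pj\}\le j/3$. By (2), each expectation in the last sum of (5) is at most $e^{-4aj/9}\le e^{-\eta j/(4p)}$.

For (c), the case $j\le6$ follows from (a). Let $j\ge7$ and $r=j-1$. A high pair has $pj>\frac12$ and $z\le j/4$. By (2),
$$\mathbb E(X_b-j+2)_+\le\tfrac14e^{-2(3j/4-2)}\le\frac1{2j^2}\le\frac pj.$$
So the high pairs together contribute at most $p/j$ to (5).

For a low pair, put $d=j-b$. Lemma 1(a) gives
$$\mathbb E(X_b-j+2)_+\le\frac{pj}b\,\mathbb E(W+2-d)_+\le\frac{pj}b\,w_d,$$
where $w_0=\frac52$, $w_1=\frac32$, and $w_d=\frac12e^{-2(d-2)}$ for $d\ge2$. We have $1/J\le1/b$ and $j/b\le d+1$, and for $d\le2$ also $j/b\le7/(7-d)$. The low pairs therefore contribute at most
$$\frac pj\sum_{b=1}^{j}\Big(\frac jb\Big)^2w_{j-b}\le\frac pj\Big(\frac52+\frac{49}{24}+\frac{49}{50}+\sum_{d\ge3}(d+1)^2w_d\Big)\le\frac{7p}j.$$
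The last series is below $1.4$, because its first term is $8e^{-2}$ and consecutive terms have ratio at most $\frac{25}{16}e^{-2}$. □

*Proof of Theorem 3.* A common value has $j=n_v\ge9$, so Lemma 4(b) applies with $r=j-1$. By Lemma 4(c) and a union bound, the first design produces a sample that is not good with probability at most
$$8ph+ke^{-\eta m/(4p)}\le\delta.$$
For the second design, Lemma 4(a) with $r=1$ replaces $8ph$ by $pR$. Lemma 3 now gives privacy, and Lemma 2 gives the variance. □

### 4.3 Tightness

We begin with bounds that hold on each individual table.

**Theorem 5.** *Suppose a design of frequency $p$ is $(1,\epsilon,\delta)$-private on $T$. Let $D$ be the set of values with $1\le n_v\le1/(2\epsilon)$, and let $h_0=\sum_{v\in D}1/n_v$.*

*(a) $p\le(\epsilon+\delta)/(1+\epsilon)$.*

*(b) $p\le2\delta n_v$ for every $v\in D$.*

*(c) If $\delta\le\epsilon^2/2$ and $\mathrm{Cov}(s_u,s_v)\le0$ on $T$ for all $u\ne v$, then $ph_0\le4\delta$.*

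*Proof.* For (a), form $T'$ by giving one row an unused value. The sample from $T'$ omits that value with probability $1-p$. Summing (1) over the safe samples that $T$ can produce gives $1-\delta\le(1+\epsilon)(1-p)$.

For (b), let $F$ be the event that the sample from $T$ is unsafe. Form $T'$ by changing one row with value $v$. Multiplying (1) by $s_v$ and summing over safe samples gives $\mathbb E[s_v;F^c]\le(1+\epsilon)p(n_v-1)$. Therefore
$$\mathbb E[s_v;F]\ge p\big(1-\epsilon(n_v-1)\big)\ge p/2.\tag{6}$$
The left side is at most $\delta n_v$.

For (c), let $G=\sum_{v\in D}s_v/n_v$ and $x=\mathbb E[G;F]$. By (6), $x\ge ph_0/2$. Since $h_0\ge2\epsilon|D|$, we get $p|D|\le x/\epsilon$. Expand $G^2$, using $s_v/n_v\le1$ for the diagonal terms and the covariance assumption for the others. This gives
$$\mathbb E[G^2;F]\le x+p^2|D|^2\le x+x^2/\epsilon^2.$$
By Cauchy–Schwarz, $x^2\le\delta(x+x^2/\epsilon^2)\le\delta x+x^2/2$. Hence $x\le2\delta$. □

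Every rare value has $n_v\le12/\epsilon$. So for $\delta\le\frac12(\epsilon/24)^2$, any design as in (c) that is $(1,\epsilon/24,\delta)$-private on $T$ has $ph\le4\delta$. The term $\delta/(16h)$ is thus optimal on every table, up to constant factors in $p$ and $\epsilon$.

Some condition on correlations is needed here. Releasing the whole table with probability $\delta$, and nothing otherwise, is private on every table and has frequency $\delta$. One might hope to remove the $\log k$ from Theorem 3 in a similar way, by making the failures of different values coincide. The next theorem rules this out.

**Theorem 6.** *Let $k\ge2$ and $m\ge1$ be integers. Suppose a design of frequency $p\ge20\delta/\epsilon$ is $(1,\epsilon,\delta)$-private on every table with at most $k$ values, each occurring at least $m$ times. Then*
$$m>\frac1{2\epsilon}\qquad\text{and}\qquad p\le\frac{60\,\epsilon m}{\log(k/\delta)}.$$

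The proof draws a random table and studies its posterior distribution given the sample. Wherever the sample is safe, the posterior can decrease only slowly as a count is lowered. Yet it must vanish once that count is below the number of copies observed. The following lemma limits how many coordinates can behave like this. Its first half is the usual chaining of privacy inequalities, as in [6, 7]. Its second half is a weighted double count. Let $\mathbf 1_v$ be the $v$th unit vector.

**Lemma 5.** *Let $\pi$ be a probability distribution on $Q=\{m,\dots,L\}^K$, where $m\ge 1$, and let $A$ be a nonempty set of coordinates. Let $\Gamma\subseteq Q$ have $\pi(\Gamma)\ge1-\beta$, where $0<\beta\le\epsilon/2$. Suppose that for all $x\in\Gamma$ and $v\in A$,*
$$x_v>m\qquad\text{and}\qquad\pi(x)\le(1+\epsilon)\pi(x-\mathbf 1_v).$$
*Then $1/\beta\le Le^{\epsilon L}$ and $|A|\le2e^{7\epsilon L}$.*

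*Proof.* Fix $v\in A$. Let $\alpha_d=\pi(x_v=d)$ and $\beta_d=\pi(x_v=d,\ x\notin\Gamma)$. Then $\alpha_m=\beta_m$, and $\alpha_d\le(1+\epsilon)\alpha_{d-1}+\beta_d$ for $d>m$. So every $\alpha_d$ is at most $e^{\epsilon L}\beta$. There are at most $L$ of them and they sum to one, which proves the first inequality.

Let $\rho=1+7\epsilon$, and suppose for a contradiction that $|A|\ge2\rho^L$. For $v\in A$ define
$$\phi_v(x)=\frac{\rho^{-x_v}}{\sum_{u\in A}\rho^{-x_u}}.$$
At every point of $Q$, these weights sum to one and each is at most $\rho^L/|A|\le\frac12$. If $x$ and $y=x-\mathbf 1_v$ both lie in $Q$, then
$$\phi_v(x)=\frac{\phi_v(y)}{\rho-(\rho-1)\phi_v(y)}\le\frac{2}{\rho+1}\,\phi_v(y).$$
The map $(x,v)\mapsto(x-\mathbf 1_v,v)$ is injective, so
$$1-\frac\epsilon2\le\sum_{x\in\Gamma}\sum_{v\in A}\pi(x)\phi_v(x)\le\frac{2(1+\epsilon)}{\rho+1}\sum_{y\in Q}\sum_{v\in A}\pi(y)\phi_v(y)=\frac{1+\epsilon}{1+7\epsilon/2}.$$
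This is false for $0<\epsilon\le1$. Hence $|A|<2\rho^L\le2e^{7\epsilon L}$. □

*Proof of Theorem 6.* Apply Theorem 5 to a table of $m$ equal rows. Since $\delta\le p\epsilon/20$, part (a) gives $p<\epsilon$ and part (b) gives $m>1/(2\epsilon)$.

Let $K=k-1$ and $L=\lceil4m/p\rceil\le5m/p$. For $x\in Q=\{m,\dots,L\}^K$, let $T_x$ consist of $k$ blocks of $L$ rows. In block $v\le K$, the first $x_v$ rows have value $v$. All other rows have value $0$. The design is private on every $T_x$, and $T_x$ differs from $T_{x-\mathbf 1_v}$ in one row.

Draw $x$ uniformly from $Q$, and then draw $S$ from $T_x$. For $1\le v\le K$, we have $\mathbb E s_v=p(m+L)/2\ge2m$ and $s_v\le L$. Hence $\Pr[s_v\ge m]\ge m/L\ge p/5$. Let
$$A(S)=\{v\in\{1,\dots,K\}:s_v\ge m\}.$$
Its size is at most $K$ and has mean at least $pK/5$. So $|A(S)|\ge pK/10$ with probability at least $p/10$.

The sample is unsafe for $T_x$ with probability at most $\delta$. We can therefore fix a sample $S$ of positive probability with $|A(S)|\ge pK/10$ and
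$$\Pr[S\text{ is unsafe for }T_x\mid S]\le\beta:=10\delta/p\le\epsilon/2.$$

Let $\pi$ be the distribution of $x$ given $S$. It is proportional to $\Pr[S\mid T_x]$. Let $\Gamma$ be the set of $x$ with $\pi(x)>0$ for which $S$ is safe, so $\pi(\Gamma)\ge1-\beta$.

Take $x\in\Gamma$ and $v\in A(S)$. By (1), $S$ remains possible after one row with value $v$ is changed to $0$. Thus $x_v-1\ge s_v\ge m$. By (1) again, $\pi(x)\le(1+\epsilon)\pi(x-\mathbf 1_v)$. So Lemma 5 applies. Multiplying its two conclusions and using $k\le2K$ gives
$$\frac k\delta\le\frac{400L}{p^2}\,e^{8\epsilon L}.\tag{7}$$

Put $y=\epsilon L$. Then $y\ge4\epsilon m/p>2/p>2$, so $1/\epsilon<1/p<y/2$. The right side of (7) is at most $50y^4e^{8y}\le e^{12y}$. Hence $\log(k/\delta)\le12\epsilon L\le60\epsilon m/p$. □

Theorems 3 and 6 together determine how often each value must occur.

**Corollary 7.** *Let $k\ge2$ and $20\delta/\epsilon\le p\le\eta/3$. Consider the least $m$ for which some design of frequency $p$ is $(1,\epsilon,\delta)$-private on all tables with at most $k$ values, each occurring at least $m$ times. With absolute implied constants,*
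$$m=\Theta\Big(\frac{1+p\log(k/\delta)}{\epsilon}\Big).$$

### 4.4 Oblivious Designs

We now determine what independent sampling achieves, and show that the threshold of Corollary 7 is out of reach for every oblivious design. Let $\theta=\epsilon/(1+\epsilon)$. For each value that occurs in $T$, let $r_v=\lfloor\theta n_v\rfloor+1\le n_v$. Let $p_T>0$ be the solution of
$$\sum_v\Big(\frac{n_v\,p_T}{r_v}\Big)^{r_v}=\delta.$$

**Theorem 8.**

*(a) Independent sampling with frequency $p$ is $(1,\epsilon,\delta)$-private on $T$ if $p\le p_T/e$, and is not if $p\ge2e\,p_T$.*

*(b) Let $k\ge2$ and $m\ge2/\epsilon$ be integers. Suppose an oblivious design of frequency $p>4\delta$ is $(1,\epsilon,\delta)$-private on all tables with at most $k$ values, each occurring at least $m$ times. Then*
$$m\ge\frac{\log\big(p(k-1)/(2\delta)\big)}{2\epsilon\log(8e\epsilon/p)}.$$

For $p=\Theta(\epsilon)$ and $\delta\le p^2/16$, the bound in (b) is $\Omega(\log(k/\delta)/\epsilon)$. Corollary 7 gives $\Theta(1/\epsilon+\log(k/\delta))$.

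*Proof.* We first show that under any oblivious design, a possible sample with some $s_v>\theta n_v$ is unsafe. Let $u$ be an unused value, and let row $i$ have value $v$. Then $\Pr[S\mid T_{\{i\to u\}}]$ is the probability that the design, run on $T$, outputs $S$ and does not choose $i$. Its average over the $n_v$ such rows is
$$(1-s_v/n_v)\Pr[S\mid T]<\Pr[S\mid T]/(1+\epsilon),$$
so (1) fails for some $i$.

For independent sampling the converse also holds. Suppose $s_v\le\theta n_v$ for all $v$, and let $n'_v$ be the counts in the table $T\setminus\{i\}$ with row $i$ deleted. Then $s_v\le n'_v$, and
$$\Pr[S\mid T_{\{i\to v\}}]=\Pr[S\mid T\setminus\{i\}]\cdot\frac{1-p}{1-s_v/(n'_v+1)}.$$
The denominator lies in $[1-\theta,1]$ for every $v$, so $S$ is safe. Thus independent sampling fails with probability exactly
$$1-\prod_v(1-f_v),\qquad f_v=\Pr[\mathrm{Bin}(n_v,p)\ge r_v].\tag{8}$$

The bound $f_v\le\binom{n_v}{r_v}p^{r_v}\le(en_vp/r_v)^{r_v}$ proves the first half of (a).

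Now let $p\ge2e\,p_T$. A binomial variable with an integer mean has that mean as a median [10]. So if $n_vp\ge r_v$ for some $v$, monotonicity in $p$ gives $f_v\ge\frac12>\delta$. Otherwise, for every $v$,
$$f_v\ge\binom{n_v}{r_v}p^{r_v}\Big(1-\frac{r_v}{n_v}\Big)^{n_v-r_v}\ge\Big(\frac{n_vp}{e\,r_v}\Big)^{r_v},$$
with $0^0=1$. Then $\sum_vf_v\ge2\delta$, and (8) is at least $1-e^{-2\delta}>\delta$.

For (b), let $T_0$ have $k-1$ values with $m$ rows each, and let $r=\lfloor\theta m\rfloor+1\le2\epsilon m$. Pad $T_0$ to $N\ge km$ rows with one further value, and put the rows in uniformly random order. Let $F$ be the event that some value of $T_0$ is sampled at least $r$ times. By the first paragraph, $\Pr[F]\le\delta$.

The chosen set has mean size $pN$, so its size is at least $pN/2$ with probability at least $p/2$. Given its size, it is a uniform subset of the original rows, because the order is random and the design is oblivious. The event $F$ is preserved by adding rows. Hence a uniform subset of size $\lceil pN/2\rceil$ satisfies $F$ with probability at most $2\delta/p<\frac12$.

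As $N\to\infty$, the restriction of this subset to $T_0$ converges in distribution to independent sampling with frequency $p/2$. By (8), that sampling is $(1,\epsilon,2\delta/p)$-private on $T_0$. Part (a) gives
$$\frac p2<2e\,\frac rm\Big(\frac{2\delta}{p(k-1)}\Big)^{1/r}.$$
Since $r/m\le2\epsilon$, this implies $0<\log\big(p(k-1)/(2\delta)\big)<r\log(8e\epsilon/p)$. Using $r\le2\epsilon m$ once more proves (b). □

## 5 $(c,\epsilon,\delta)$-privacy

At a final privacy level $\epsilon$, Theorem 7 of [5] treats counts up to order $c\log(k/\delta)/\epsilon$ as rare. With $t$ rare values it allows frequency $O(\epsilon\delta/(ct\log(k/\delta)))$. Our first design improves both quantities.

**Theorem 9.** *Let $\eta=\frac1{2c}\log(1+\epsilon)$ and $M=\lceil1/\eta\rceil$. Define rare values, common values and $m$ using this $M$, and let $t$ be the number of rare values in $T$. For $p\le\eta/3$, the first design with these parameters is $(c,\epsilon,\delta)$-private on $T$ if*
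$$p\le\min\Big\{\frac{\delta}{2(c+1)t},\ \frac{\eta m}{4\log(2k/\delta)}\Big\}.$$

In particular, a frequency of order $\epsilon/c$ is safe once every count exceeds a threshold of order $c/\epsilon+\log(k/\delta)$.

In this section a sample is *good* if every value has $s_v=0$ or $s_v\le n_v-c-1$. The theorem follows from the next two lemmas.

**Lemma 6.** *A good sample is $(c,\epsilon)$-safe.*

*Proof.* Delete a set $P$ of $c$ rows, and let $n'_v$ be the remaining counts. Every value has $s_v=0$ or $s_v<n'_v$, and this stays true as rows are added. Insert the values of any sequence $V$ one at a time. Applying (4) at each step gives
$$\Pr[S\mid T_{\{P\to V\}}]\approx_{c\eta}\prod_v\mu_{n'_v}(s_v).$$
The right side does not depend on $V$, and $e^{2c\eta}=1+\epsilon$. □

**Lemma 7.** *The sample fails to be good with probability at most $(c+1)pt+ke^{-\eta m/(4p)}$.*

*Proof.* A value with count $j$ violates the condition with probability $\tau_j(r)$, where $r=\max\{1,j-c\}$. By Lemma 4(a), this is at most $(c+1)p$. We use this bound for the rare values.

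Next, $M\ge\lceil2c/\log2\rceil\ge\frac32(c+1)$. So a common value has $j\ge\frac92(c+1)$, and hence $r-1=j-c-1\ge7j/9$. Lemma 4(b) and a union bound finish the proof. □

## 6 Future Work

Our bounds are tight only up to constants. They also leave open the best frequency below $20\delta/\epsilon$ for designs with positive correlations, and we have not proved matching lower bounds for $c>1$.

The first design protects rare values at the cost of a larger variance, while the second keeps the variance small and is limited to $\delta/R$. It would be useful to know the optimal tradeoff between the two.

Finally, the total size of our samples is random. Survey organizations often fix it in advance, and we do not know whether the same frequencies are attainable under that constraint.
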